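# The cost of enforcing conditional coverage under drift: a multiplicative phase transition in online conformal prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An online conformal method has two tasks. On $T$ rounds of arbitrary data, its empirical coverage should be within $O(T^{-\beta})$ of the target. On stochastic data, its coverage should be accurate in each round. For marginal coverage and i.i.d. data, the smallest cumulative error compatible with both tasks is of order $\sqrt T+T^\beta$: a learning cost plus an enforcement cost.

We determine this error, up to logarithmic factors and for every $\beta<1$, when long-run coverage is required for covariate-weighted averages and the score distribution either drifts or depends smoothly on the covariates. The constraint is still free for $\beta\le1/2$, but beyond that point it *multiplies* the learning cost. With $m$ change points, the minimax error is $\min\{T,\sqrt m\,T^\beta\}$, against $\sqrt{mT}+T^\beta$ under a marginal constraint. With Lipschitz dependence on $r$ covariates, the error is linear in $T$ up to logarithms once $\beta\ge1/2+1/r$. The lower bounds need only an intercept and one freely varying covariate among the weights. A randomized truncation rule attains them for any bounded feature map.

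Throughout, the horizon is known and the constraint holds with high probability on each fixed data sequence. Error is disagreement with the score oracle, for independent scores and covariates that do not react to past responses.

## 1 Introduction

Data points $(X_t,Y_t)\in\mathcal X\times\mathcal Y$ arrive in rounds $t=1,\dots,T$, where $T\ge4$ is known. An online algorithm $\mathcal C$ sees the past and $X_t$, may draw random numbers, and outputs a set $\mathcal C_t(X_t)\subseteq\mathcal Y$. Its error is $e_t=\mathbf 1\{Y_t\notin\mathcal C_t(X_t)\}$, and the target error rate is $\alpha\in(0,1)$. We fix a real-valued score function $s$ and write $s_t=s(X_t,Y_t)$. The next two subsections describe the two guarantees that we want from one algorithm.

### 1.1 The stochastic setting: instantaneous conditional coverage

An *instance* $P$ consists of a fixed, unknown covariate sequence and independent responses whose scores have continuous CDFs $F_1,\dots,F_T$. The *score oracle* thresholds the score at a $(1-\alpha)$-quantile of $F_t$. Writing $e_t^*$ for its error, we measure an algorithm by its expected disagreement
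$$R(\mathcal C,P)=\sum_{t=1}^T\mathbb P(e_t\ne e_t^*).$$
If the algorithm outputs threshold sets $\{y:s(X_t,y)\le q_t\}$, then
$$R(\mathcal C,P)=\sum_{t=1}^T\mathbb E\,|F_t(q_t)-(1-\alpha)|.$$
This is the cumulative error in coverage given the past, the current covariate and the algorithm's random numbers. We study two classes of instances.

**Drift.** For $p\ge0$ and $2\le V\le T$, the class $\mathcal D(p,V)$ contains the instances with
$$\sum_i\|F_{t_{i+1}}-F_{t_i}\|_\infty^p\le V\qquad\text{for all }t_1<t_2<\cdots,$$
where $0^0=0$. The case $p=0$ allows $V$ change points, and $p=1$ bounds the total Kolmogorov–Smirnov variation. These are the two drift models of Liang, Ren and Chen (2026a). Larger $p$ allows rougher drift.

**Smooth dependence on covariates.** Let $X_t=(z_t,w_t)\in[-1,1]\times[0,1]^r$ and $0<\sigma\le1$. The class $\mathcal H(r,\sigma)$ contains the instances with
$$\|F_t-F_{t'}\|_\infty\le\|w_t-w_{t'}\|_\infty^\sigma\qquad\text{for all }t,t'.$$
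Here only the covariates drift. For this class we put $p=r/\sigma$ and $V=1$.

In both classes, the unconstrained minimax error per round is, up to logarithms,
$$\epsilon_0=(V/T)^{1/(p+2)}.$$

### 1.2 The adversarial setting: long-run conditional coverage

Fix a feature map $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi(x)\|_2\le1$. Its coordinates may be rescaled group indicators or other covariate weights. Put $\phi_t=\phi(X_t)$ and $S_t=\sum_{i\le t}\phi_i(e_i-\alpha)$.

For $D\ge1$ and $0<\delta\le1/2$, let $\mathcal A_{D,\delta}$ be the set of algorithms satisfying
$$\mathbb P\Big(\max_{t\le T}\|S_t\|_\infty\le D\Big)\ge1-\delta\qquad\text{for every fixed data sequence.}\tag{1}$$
The probability is over the algorithm's random numbers. The choice $D=T^{1-\beta}$ asks for long-run coverage at rate $T^{-\beta}$ under each weight. The choice $\phi\equiv1$ gives marginal coverage.

The guarantees of Bastani et al. (2022) and Ramalingam, Kiyani and Roth (2025) correspond to $\beta=1/2$. For general features, a faster rate needs randomization, because an adversary facing a deterministic algorithm can choose each $\phi_t$ orthogonal to $S_{t-1}$ (Spencer, 1977). We measure the tightness of (1) by
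$$\rho=\max\{1,\sqrt T/D\}.$$

### 1.3 Truncation revisited

For marginal coverage and i.i.d. data, Gui, Barber and Ma (2026) proved that the minimax disagreement is of order $T^{\max\{1/2,\beta\}}$. Their algorithm *truncates* a baseline: it outputs $\mathcal Y$ or $\varnothing$ when the constraint is about to fail.

Their upper bound rests on a stability property. Truncation costs at most twice the baseline's disagreement, plus a term that does not depend on the baseline. Learning and enforcement can therefore be treated separately. They leave open how to keep accurate instantaneous coverage and informative sets under drift.

### 1.4 Best-of-both-worlds algorithms under drift?

If the two costs always added, a harder learning problem would tolerate a tighter constraint. For instance, the learning cost over $\mathcal D(1,2)$ is $T^{2/3}$, so every $\beta\le2/3$ would be free.

**Core question.** What does long-run *conditional* coverage cost when the data are not identically distributed, and does this cost still separate from the cost of learning?

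We find the minimax rate for both classes, and the costs do not separate. The table gives three cases, with $D=T^{1-\beta}$ and $1/2\le\beta<1$. Rates omit logarithms and are capped at $T$. The last column assumes that the features include an intercept and one freely varying covariate (Assumption 2.1).

| Score distribution | Marginal constraint | Conditional constraint |
|---|---|---|
| $m\ge2$ change points | $\sqrt{mT}+T^\beta$ | $\sqrt{mT}\cdot T^{\beta-1/2}$ |
| total variation $V$ | $V^{1/3}T^{2/3}+T^\beta$ | $V^{1/3}T^{2/3}\cdot T^{\frac23(\beta-1/2)}$ |
| Lipschitz in $r\ge2$ covariates | $T^{\frac{r+1}{r+2}}+T^\beta$ | $T^{\frac{r+1}{r+2}}\cdot T^{\frac r{r+2}(\beta-1/2)}$ |

Three conclusions follow.

1. The transition is at $\beta=1/2$ however slow the polynomial learning rate is. Over $\mathcal D(1,2)$, asking for $\beta=2/3$ raises the cost from $T^{2/3}$ to $T^{7/9}$.
2. For drift with $p\le2$, the best error per round is the unconstrained error at sample size $\min\{T,D^2\}$. At a fixed $D$, further data bring no polynomial improvement.
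3. The cost can become linear, up to logarithms, well before $\beta=1$. In the last row this happens at $\beta=1/2+1/r$.

**Paper organization.** Section 2 states the lower bound and an algorithm that attains it. Section 3 shows that, under drift, a form of adaptive conformal inference attains the same rate in root mean square, and so rarely outputs trivial sets. Proofs are in the appendices.

## 2 Oracle disagreement under a conditional constraint

Write $\nu=\min\{\alpha,1-\alpha\}$ and $\ell=\log(dT/\delta)$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha$, $p$ and $r$. Let $\mathcal P$ denote either class, and define
$$\epsilon_\star=\begin{cases}\min\Big\{1,\ \big(V\rho^{\max\{2,p\}}/T\big)^{1/(p+2)}\Big\},&\mathcal P=\mathcal D(p,V),\\[6pt]\min\Big\{1,\ \big(\rho^{p}/T\big)^{1/(p+2)}+\rho/\sqrt T\Big\},&\mathcal P=\mathcal H(r,\sigma).\end{cases}$$

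### 2.1 Hardness of matching the oracle

**Assumption 2.1.** The covariates are $x=(z,w)\in[-1,1]\times[0,1]^r$, and two coordinates of $\phi(x)$ are $1/2$ and $z/2$. There is a measurable map $y$ with $s(x,y(x,u))=u$ for all $x$ and all $u\in[0,1]$.

The second condition holds, for example, for absolute residuals of a real response.

**Theorem 2.1.** *Under Assumption 2.1, for $T\ge T_0(\alpha)$, every $\mathcal C\in\mathcal A_{D,\delta}$ satisfies*
$$\sup_{P\in\mathcal P}R(\mathcal C,P)\ge\frac{c\,T\epsilon_\star}{\log T}.$$

The theorem allows arbitrary randomized prediction sets. The idea of the proof is as follows. An algorithm with error $\epsilon$ per round cannot offset a shift of size $\gamma\le\epsilon$ within about $n=\epsilon^{-2}$ rounds. The shift leaves an expected imbalance of order $n\gamma$.

Under a marginal constraint, the algorithm can repay this imbalance later. With two features, the covariate can move so that later corrections act in an orthogonal direction. The imbalances from $M$ shifts then add in squares, which forces $Mn^2\gamma^2\lesssim D^2$.

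The lower bound also applies, up to logarithms, to $d=O(\log T)$ overlapping binary groups. Take the whole space and the groups given by the first $\lceil\log_2T\rceil$ binary digits of $(z+1)/2$, and divide their indicators by $\sqrt d$. Then (1) for these features implies (1) for $(1,z)/2$, with $2\sqrt d\,D+1$ in place of $D$.

Our instances fix the covariates in advance. Without a restriction of this kind, every $\beta>1/2$ has linear cost.

**Proposition 2.1.** *Under Assumption 2.1, for every $\mathcal C\in\mathcal A_{D,\delta}$ there is a stream with i.i.d. uniform scores, in which $z_t$ is a function of $s_1,\dots,s_{t-1}$, such that $\sum_t\mathbb P(e_t\neq e_t^*)\ge\nu T/2-10D\sqrt T$.*

### 2.2 Randomized truncation attains the minimax rate

Let $J=\lfloor\log_4T\rfloor$, and take baseline algorithms $\mathcal C^1,\dots,\mathcal C^J$, each run on all the data. Our algorithm passes through stages $j=J,J-1,\dots,0$, with parameters
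$$\omega_j=2^{-j},\qquad\theta_j=\frac{144\,\ell}{\nu\omega_j},\qquad\eta_j=\frac{\nu\omega_j}{\theta_j}=\frac{\nu^2\omega_j^2}{144\,\ell}.$$
Let $W_t$ be the sum of $\phi_i(e_i-\alpha)$ over the rounds $i\le t$ of the current stage, and put $u_t=\langle W_{t-1},\phi_t\rangle$. In stage $j$, round $t$ proceeds as follows.

1. If $u_t>\theta_j$, output $\mathcal Y$. If $u_t<-\theta_j$, output $\varnothing$. Such a round is *forced*.
2. Otherwise, with probability $1-\omega_j$, output the set of $\mathcal C^j$.
3. With the remaining probability $\omega_j$, toss a coin: output $\varnothing$ with probability $\alpha-\nu u_t/\theta_j$, and $\mathcal Y$ otherwise.

A stage $j\ge1$ ends as soon as $\|W_t\|_\infty>D/(J+1)-1$. Stage $0$ needs no baseline and never ends. We call this algorithm *randomized truncation*.

Its cost depends on how far the baseline is from a procedure with i.i.d. errors. Let $\mathcal F_t$ contain the data and all random numbers through round $t$.

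**Definition 2.1.** A baseline with errors $e_t^0$ has *defect at most $B$* under $P$ if there is an adapted i.i.d. $\mathrm{Bern}(\alpha)$ sequence $(e_t')$ such that, with probability at least $1-1/T$,
$$\sum_{t=1}^T\big(\mathbb E[e_t^0-e_t'\mid\mathcal F_{t-1}]\big)^2\le B.$$

The reference $e'$ need not have conditional mean $\alpha$ given $\mathcal F_{t-1}$. For example, randomized conformal prediction on i.i.d. scores has defect zero, although its conditional coverage fluctuates.

**Theorem 2.2 (Stability).** *If $D\ge144\ell^2/\nu$, then randomized truncation $\widehat{\mathcal C}$ belongs to $\mathcal A_{D,\delta}$ for any baselines. Suppose also that some $\mathcal C^j$ has defect at most $B$ under an instance $P$, and that*
$$2^j\ell^{3/2}\sqrt{\ell+B}\le\nu D/336.\tag{2}$$
*Then*
$$R(\widehat{\mathcal C},P)\le\Big(1+\frac1\nu\Big)\sum_{i=j}^JR(\mathcal C^i,P)+4\cdot2^{-j}T+2.$$

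Up to logarithms, enforcement thus costs $T\sqrt{1+B}/D$, and the algorithm need not know $B$. It remains to find baselines with small disagreement and small defect.

**Local conformal baselines.** Assign the rounds to *blocks* by an online rule that uses only the times and covariates. At round $t$, let $n_t$ be the number of earlier rounds in the same block. For $1\le h\le n_t$, let $\widehat F_h$ be the empirical CDF of the last $h$ scores of that block. Let $h_t$ be the largest $h\in\{0,\dots,n_t\}$ such that
$$\|\widehat F_h-\widehat F_{h'}\|_\infty\le8\sqrt{\ell/h'}\qquad\text{for all }1\le h'\le h.$$
Draw $\tau_t$ uniformly from $[0,1)$. The *local conformal set at level $a\in[0,1]$* uses as its threshold $q_t$ the $k_t$-th smallest of the last $h_t$ scores, where
$$k_t=\lfloor(1-a)(h_t+1)+\tau_t\rfloor.$$
We set $q_t=-\infty$ if $k_t=0$, and $q_t=\infty$ if $k_t=h_t+1$. The baselines use level $\alpha$ and the following blocks.

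- For $\mathcal D(p,V)$, the blocks of $\mathcal C^j$ are consecutive time intervals of length $4^j$.
- For $\mathcal H(r,\sigma)$, all baselines coincide. Put $\epsilon_1=\min\{1,(\rho^p/T)^{1/(p+2)}\}$ and lay a grid of side $(\epsilon_1/\rho)^{1/\sigma}$ on $[0,1]^r$. Cut the visits to each cell into consecutive blocks of length $\lfloor\epsilon_1^{-2}\rfloor$.

**Theorem 2.3.** *Let $D\ge144\ell^2/\nu$. For any feature map with $\|\phi\|_2\le1$, randomized truncation of these baselines belongs to $\mathcal A_{D,\delta}$ and satisfies*
$$\sup_{P\in\mathcal P}R(\widehat{\mathcal C},P)\le C\ell^5\,T\epsilon_\star.$$
*For the drift classes, the algorithm does not depend on $p$ or $V$.*

Under the assumptions of Theorems 2.1 and 2.3, the minimax disagreement is therefore $T\epsilon_\star$ up to powers of $\ell$. The marginal rate in the table comes from the same arguments.

**Proposition 2.2.** *Let $\phi\equiv1$ and $D\ge2$, and let the score satisfy the condition in Assumption 2.1. Then the minimax disagreement of $\mathcal A_{D,\delta}$ over $\mathcal P$ lies between $c(T\epsilon_0+T/D)$ and $C(\ell\,T\epsilon_0+T/D)$.*

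Theorem 2.2 also shows which errors are multiplied. If the scores are i.i.d. within each of $m$ *known* strata, taking the strata as blocks gives defect zero (Lemma C.1). The disagreement is then at most $\sqrt{mT}+T/D$, up to logarithms. With $m$ *unknown* time segments, some bias is unavoidable, and the learning cost $\sqrt{mT}$ is multiplied by $\rho$.

## 3 Retaining informative sets with ACI

Randomized truncation outputs $\varnothing$ or $\mathcal Y$ at every coin toss. Adaptive conformal inference (ACI; Gibbs and Candès, 2021) makes a gentler correction by moving the nominal level. Under drift, this is enough.

Keep the stages, their stopping rule and stage $0$ from Section 2.2. In stage $j\ge1$, use time blocks of length $4^j$, counted from the start of the stage. Output the local conformal set at level
$$\alpha_t=\min\{1,\max\{0,\alpha-\eta_ju_t\}\}.$$
We call this algorithm *staged ACI*. All of its sets are threshold sets, and it does not depend on $p$ or $V$.

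**Theorem 3.1.** *If $D\ge144\ell^2/\nu$, then staged ACI belongs to $\mathcal A_{D,\delta}$, and*
$$\sup_{P\in\mathcal D(p,V)}\ \sum_{t=1}^T\mathbb E\big(F_t(q_t)-(1-\alpha)\big)^2\le C\ell^9\,T\epsilon_\star^2.$$

Under Assumption 2.1, this is optimal among threshold algorithms up to logarithms, by Theorem 2.1 and the Cauchy–Schwarz inequality.

Each trivial set has squared error at least $\nu^2$, so the expected number of trivial sets is at most $C\ell^9T\epsilon_\star^2$. With $m$ change points and $\beta\le1/2$, this is $C\ell^9m$. For the constraint (1), Theorem 3.1 thus answers the question of Gui, Barber and Ma about drift, and does so for conditional coverage.

## 4 Related work

**The cost of long-run coverage.** The formulation through oracle disagreement and the truncation rule are due to Gui, Barber and Ma (2026). Liang, Ren and Chen (2026b) obtain the same transition in root mean square by adjusting the nominal level. Liu (2026) studies the set size needed to meet a one-sided constraint, using randomized ranks at adaptive levels. These three papers treat marginal constraints and i.i.d. data.

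**Drift.** Liang, Ren and Chen (2026a) give unconstrained minimax rates for change points and bounded variation. Ge and Tibshirani (2026) study when balance on past data transfers to the next observation. Our window rule is of Lepski type, as in Mazzetto and Upfal (2023) and Han, Huang and Wang (2024). Calibration within cells follows Lei and Wasserman (2014). The independence of online conformal errors is classical (Vovk, Gammerman and Shafer, 2005).

**Conditional coverage.** Gibbs, Cherian and Candès (2025) express conditional coverage through classes of covariate weights. Online methods with group or weighted guarantees include those of Bastani et al. (2022), Ramalingam, Kiyani and Roth (2025), Angelopoulos, Jordan and Tibshirani (2025), and Bharti et al. (2026). Areces et al. (2025) combine adversarial coverage with convergence under a linear quantile model. To our knowledge, the minimax cost of a conditional constraint under drift had not been determined.

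**Vector balancing.** The orthogonal step in our lower bound is Spencer's (1977). We apply it to the expected imbalance, and only after shifts that the algorithm cannot detect in time. Stage $0$ is a biased-coin form of the self-balancing walk of Alweiss, Liu and Sawhney (2021). The energy inequality in Lemma B.1 is the one behind the robustness of the least-mean-squares filter (Hassibi, Sayed and Kailath, 1996).

## 5 Discussion

In the models studied here, long-run conditional coverage at rate $T^{-1/2}$ costs only logarithmic factors. A polynomially faster rate magnifies the bias of the learning procedure. The optimal algorithms respond with shorter windows or smaller cells than estimation alone would call for.

Several questions remain. We have not determined the logarithmic factors, and our algorithms use the horizon. For smooth dependence on covariates, we assume a known $\sigma\le1$ and have no analogue of Theorem 3.1. The rate is also open when smooth dependence and unknown change points occur together.

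## References

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *STOC*.

Angelopoulos, A. N., Jordan, M. I. and Tibshirani, R. J. (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.

Areces, F., Mohri, C., Hashimoto, T. and Duchi, J. (2025). Online conformal prediction via online optimization. *ICML*.

Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2022). Practical adversarial multivalid conformal prediction. *NeurIPS*.

Bharti, B., Pal, A., Teneggi, J. and Sulam, J. (2026). Parameter-free and group conditional online conformal prediction. arXiv:2606.00419.

Ge, J. and Tibshirani, R. J. (2026). Population gradient equilibrium under distribution drift. arXiv:2612.17612.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

Gibbs, I., Cherian, J. J. and Candès, E. (2025). Conformal prediction with conditional guarantees. *JRSS B*.

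Gui, Y., Barber, R. F. and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

Han, E., Huang, C. and Wang, K. (2024). Distribution-free predictive inference under unknown temporal drift. arXiv:2406.06516.

Hassibi, B., Sayed, A. H. and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B*.

Liang, J., Ren, Z. and Chen, Y. (2026a). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

Liang, J., Ren, Z. and Chen, Y. (2026b). Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565.

Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.

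Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*.

Ramalingam, R., Kiyani, S. and Roth, A. (2025). The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947.

Spencer, J. (1977). Balancing games. *J. Combin. Theory Ser. B*.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## Appendix A. Proof of the lower bound

Let $A=(1-\alpha,1]$ and $g=\alpha^{-1}\mathbf 1_A-(1-\alpha)^{-1}\mathbf 1_{[0,1]\setminus A}$. For $0\le\gamma\le\nu/2$, let $Q^\gamma$ be the law with density $1+\gamma g$ on $[0,1]$. The CDFs of $Q^0$ and $Q^\gamma$ are at distance $\gamma$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q^\gamma\|Q^0)\le\gamma^2/\nu^2,\qquad\mathrm{KL}(Q^0\|Q^\gamma)\le2\gamma^2/\nu^2.$$

An *$(n,\gamma)$-instance* cuts time into consecutive blocks of length $n$, the last possibly shorter. Each block has one value of $z$ and one of the score laws $Q^0,Q^\gamma$. The responses are $Y_t=y(X_t,s_t)$, and the sequence $(w_t)$ is fixed in advance. For a suitable such sequence,
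$$\gamma^pT/n\le V\quad\Longrightarrow\quad\mathcal P\text{ contains every }(n,\gamma)\text{-instance}.\tag{3}$$
For $\mathcal D(p,V)$, this holds because there are at most $T/n$ changes. For $\mathcal H(r,\sigma)$, a grid of spacing $\gamma^{1/\sigma}$ has more than $\gamma^{-p}\ge T/n$ points, so each block can have its own grid point $w$.

The first lemma gives the two costs separately. The second gives their interaction.

**Lemma A.1.** *(a) If $n\gamma^2\le\nu^2/2$, every algorithm has $R\ge\gamma T/6$ on some $(n,\gamma)$-instance.*

*(b) On i.i.d. uniform scores, every $\mathcal C\in\mathcal A_{D,\delta}$ has $R\ge\nu^2T/(12D)-3D/2$.*

**Lemma A.2.** *Let $\mathcal C\in\mathcal A_{D,\delta}$ and $0<\gamma\le\epsilon$. Let $n,M\ge1$ be integers with $\epsilon\sqrt{n\log T}\le\nu/200$ and $Mn\le T/4$. Suppose that $R\le\epsilon T/4$ on every $(n,\gamma)$-instance with at most $M$ blocks of law $Q^\gamma$. Then $\sqrt M\,n\gamma\le80D$.*

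### A.1 Proof of Theorem 2.1

Put $\epsilon=4\sup_{P\in\mathcal P}R(\mathcal C,P)/T$, and note that $T^{-1/2}\le\epsilon_0\le1$.

**Step 1: the separate costs.** Apply (3) and Lemma A.1(a) with $n=\lceil\epsilon_0^{-2}\rceil$ and $\gamma=\nu\epsilon_0/2$. This gives $\epsilon\ge\nu\epsilon_0/3$.

If $D\le\nu\sqrt T/6$, then Lemma A.1(b) gives $\epsilon\gtrsim1/D$. Otherwise $1/D\lesssim\epsilon_0$. Hence
$$\epsilon\gtrsim\epsilon_0+1/D.\tag{4}$$
This proves the theorem if $D\ge\sqrt T$. The theorem is also immediate if $\epsilon\sqrt{\log T}>\nu/200$. In the remaining case $\rho=\sqrt T/D$, and we set
$$n=\Big\lfloor\frac{(\nu/200)^2}{\epsilon^2\log T}\Big\rfloor\asymp\frac1{\epsilon^2\log T}.$$
For $T\ge T_0(\alpha)$, we have $n\le\epsilon_0^{-2}/4\le T/4$.

**Step 2: many small shifts.** Let $p>0$. Take $M=\lfloor T/(4n)\rfloor$ and $\gamma=\min\{\epsilon,(Vn/T)^{1/p}\}$. Since $(Vn/T)^{1/p}\le\epsilon_0\lesssim\epsilon$, we have $\gamma\asymp(Vn/T)^{1/p}$.

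By (3), Lemma A.2 applies and gives $Tn(Vn/T)^{2/p}\lesssim D^2$. Rearranging,
$$\epsilon\sqrt{\log T}\asymp n^{-1/2}\gtrsim(V\rho^p/T)^{1/(p+2)}.$$
Together with (4), this settles $\mathcal H(r,\sigma)$, and also $\mathcal D(p,V)$ for $p\ge2$.

**Step 3: fewer, larger shifts.** For $\mathcal D(p,V)$ with $p<2$, take
$$\gamma=\epsilon,\qquad M=\lfloor\min\{V\epsilon^{-p}/2,\ T/(4n)\}\rfloor\ge1.$$
The instances in Lemma A.2 have at most $2M$ changes, so they lie in the class.

Since $T/(4n)\ge T\epsilon_0^2=V\epsilon_0^{-p}$, we have $M\gtrsim V\epsilon^{-p}$. The lemma gives $V\epsilon^{2-p}n^2\lesssim D^2$, that is,
$$\epsilon^{p+2}\gtrsim\frac{V\rho^2}{T\log^2T}.$$
As $2/(p+2)\le1$, the theorem follows. ∎

### A.2 Proof of Lemma A.1

**Part (a).** Fix the covariates and choose the law of each block by a fair coin. Fix a round and condition on the choices for all other blocks. By Pinsker's inequality, the two possible laws of the history are within $1/2$ in total variation.

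The two oracles disagree on a subinterval of $A$ with $Q^\gamma$-mass $\gamma$. Both densities lie in $[1,3/2]$ there. So, for any prediction set, the two disagreement probabilities sum to at least $2\gamma/3$. The average disagreement in the round is therefore at least $\frac12\cdot\frac12\cdot\frac{2\gamma}3=\gamma/6$.

**Part (b).** We introduce notation that is also used below. Let $I_t$ indicate that $\|S_i\|_\infty\le D$ for all $i<t$, and put
$$\bar S_t=\sum_{i\le t}I_i(e_i-\alpha)(1,z_i),\qquad H=3D.$$
Then $\bar S_t\in[-H,H]^2$ always. By (1), $\mathbb EI_t\ge1/2$ whenever the data are independent of the algorithm's random numbers.

We have $(e_t-\alpha)^2\ge\nu^2$ and $\mathbb E[e_t^*\mid\mathcal F_{t-1}]=\alpha$. So the square of the first coordinate of $\bar S_t$ increases in expectation by at least $\nu^2/2-2H\,\mathbb P(e_t\ne e_t^*)$. Summing gives $H^2\ge\nu^2T/2-2HR$. ∎

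### A.3 Proof of Lemma A.2

We may assume $\gamma\ge64/T^2$, since otherwise the claim is trivial.

**Step 1: an orthogonal direction is always available.** For $\mu\in[-H,H]^2$, define
$$\Psi(\mu)=\|\mu+(0,2H)\|_2^2\le10H^2,\qquad z(\mu)=-\frac{\mu_1}{\mu_2+2H}\in[-1,1].$$
The vector $(1,z(\mu))$ is orthogonal to $\mu+(0,2H)$. Hence, for all real $b$,
$$\Psi\big(\mu+b\,(1,z(\mu))\big)\ge\Psi(\mu)+b^2.\tag{5}$$

**Step 2: a cheap block cannot absorb a shift.** Fix the instance before some full block, and fix the covariates of that block. Write $\mathbb E^0$ and $\mathbb E^\gamma$ for expectations under its two possible score laws. Sums in this step run over the block.

Call the block *cheap* if $\mathbb E^0\sum|e_t-e_t^*|\le n\epsilon$. We claim that a cheap block satisfies
$$\mathbb E^\gamma\sum I_t(e_t-\alpha)-\mathbb E^0\sum I_t(e_t-\alpha)\ge n\gamma/4.\tag{6}$$

Let $E_t=\{u\in[0,1]:y(X_t,u)\notin\mathcal C_t(X_t)\}$ and $Z=\sum I_t(Q^\gamma(E_t)-\alpha)$. The first term in (6) equals $\mathbb E^\gamma Z$. Since $\int_{E_t}g\ge1-Q^0(E_t\triangle A)/\nu$, cheapness gives
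$$\mathbb E^0Z-\mathbb E^0\sum I_t(e_t-\alpha)=\gamma\,\mathbb E^0\sum I_t\int_{E_t}g\ \ge\ n\gamma\Big(\frac12-\frac1{200}\Big).$$
Also $|Z|\le n$. Since $|\int_{E_t}g|\le1$, we have $\mathbb E^0|Z|\le n(\epsilon+\gamma)\le2n\epsilon$.

Let $L=\prod(1+\gamma g(s_t))$ be the likelihood ratio, and put $\lambda=\gamma\sqrt{n\log T}/\nu\le1/200$. Under either law, the terms of $\log L$ are independent and bounded by $2\gamma/\nu$ in absolute value. Their sum has mean at most $2n\gamma^2/\nu^2\le\lambda$ in absolute value.

By Hoeffding's inequality, $|\log L|\le5\lambda$ except with probability $2T^{-2}$ under each law. On this event $|L-1|\le10\lambda$. Therefore
$$|\mathbb E^\gamma Z-\mathbb E^0Z|\le20\lambda n\epsilon+4nT^{-2}\le n\gamma\Big(\frac1{10}+\frac1{16}\Big).$$
The last two displays prove (6).

**Step 3: build the instance.** We proceed in phases. At the start of a phase, let $\mu$ be the expectation of the current $\bar S_t$ under the instance built so far. Use the covariate value $z(\mu)$ throughout the phase.

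Assign $Q^0$ to successive full blocks until the next one is cheap, and end the phase with that cheap block. Over the phase, $\mathbb E\bar S_t$ moves by $b\,(1,z(\mu))$ for some $b$. By (6), we can choose the law of the cheap block so that $|b|\ge n\gamma/8$.

Stop after $M$ phases, or when the full blocks run out, and assign $Q^0$ to all remaining rounds. All choices are deterministic, and the result is an instance covered by the hypothesis. So at most $T/(4n)$ of the blocks examined were not cheap.

There are at least $T/(2n)$ full blocks and $M\le T/(4n)$, so all $M$ phases are completed. By (5), $M(n\gamma/8)^2\le10H^2=90D^2$. ∎

### A.4 Proof of Proposition 2.1

Let $\mu_t=\mathbb E[\bar S_t\mid s_1,\dots,s_t]$, and choose $z_t=z(\mu_{t-1})$. Then $\mu_t=\mu_{t-1}+b_t(1,z_t)$, where $b_t=\mathbb E[I_t(e_t-\alpha)\mid s_1,\dots,s_t]$. By (5), $\sum b_t^2\le90D^2$, so $\sum|b_t|\le10D\sqrt T$. On the other hand,
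$$\mathbb E|b_t|\ge\mathbb E\big[I_t(e_t-\alpha)\operatorname{sign}(e_t^*-\alpha)\big]\ge\nu/2-\mathbb P(e_t\ne e_t^*).$$
Summing over $t$ proves the claim. ∎

## Appendix B. Proof of the stability theorem

We use the Azuma–Hoeffding inequality in the following form. If martingale differences lie, given the past, in intervals of deterministic lengths $l_i$, then their sum exceeds $2(\ell\sum l_i^2)^{1/2}$ in absolute value with probability at most $2e^{-8\ell}$.

The next lemma compares the running sum with a linear filter of its noise.

**Lemma B.1.** *Let $0<\eta\le1$. Starting from zero at the same round, let*
$$W_t=W_{t-1}+\phi_t(\zeta_t+v_t),\qquad\widetilde W_t=\widetilde W_{t-1}+\phi_t(\zeta_t-\eta\tilde u_t),$$
*where $u_t=\langle W_{t-1},\phi_t\rangle$ and $\tilde u_t=\langle\widetilde W_{t-1},\phi_t\rangle$.*

*(a) If $\|f\|_2\le1$, then $\langle f,\widetilde W_t\rangle=\sum_ic_i\zeta_i$, where the $c_i$ do not depend on $\zeta$ and $\sum c_i^2\le1/\eta$.*

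*(b) Suppose that each round is of one of two kinds:*

1. *$v_t=b_t-\eta u_t$;*
2. *$|u_t-\tilde u_t|\ge1$ and $(v_t+\eta\tilde u_t)\operatorname{sign}(u_t-\tilde u_t)\in[-2,0]$.*

*Then $\|W_t-\widetilde W_t\|_2^2\le\eta^{-1}\sum b_i^2$, where the sum is over rounds $i\le t$ of the first kind.*

### B.1 Proof of Theorem 2.2

Consider stage $j$, and drop the subscript from $\omega,\theta,\eta$. Let $\pi_t$, $\pi_t^j$ and $\pi_t'$ be the conditional error probabilities, given $\mathcal F_{t-1}$, of the algorithm, of $\mathcal C^j$, and of the reference in Definition 2.1. Write $e_t-\alpha=\zeta_t+v_t$, with
$$\zeta_t=e_t-\pi_t+(1-\omega)(\pi_t'-\alpha),\qquad v_t=\pi_t-\omega\alpha-(1-\omega)\pi_t'.$$

**Step 1: bound the filtered noise.** We have $\pi_t'-\alpha=(e_t'-\alpha)-(e_t'-\pi_t')$. The sequences $e_t-\pi_t$ and $e_t'-\pi_t'$ are martingale differences for $(\mathcal F_t)$. The sequence $e_t'-\alpha$ is a martingale difference for its own filtration.

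The covariates are fixed, so the weights in Lemma B.1(a) are deterministic for each fixed starting round. Apply Azuma–Hoeffding to each of the three sequences. Take a union bound over starting rounds, over $t$, and over $f$ equal to $\phi_{t+1}$ or a coordinate vector.

Except with probability $12dT^2e^{-8\ell}\le\delta/T$, we obtain for every starting round and every $t$
$$\max\{|\tilde u_t|,\|\widetilde W_t\|_\infty\}\le6\sqrt{\ell/\eta}=\theta/2.\tag{7}$$

**Step 2: bound the running sum.** Assume (7). In an unforced round,
$$\pi_t=(1-\omega)\pi_t^j+\omega\alpha-\eta u_t.$$
Such a round is of the first kind, with $b_t=(1-\omega)(\pi_t^j-\pi_t')$.

In a forced round, $u_t-\tilde u_t$ has the sign of $u_t$ and magnitude at least $\theta/2\ge1$. Moreover,
$$v_t+\eta\tilde u_t=\pi_t-\big[\omega\alpha+(1-\omega)\pi_t'-\eta\tilde u_t\big].$$
The bracket lies in $[0,1]$, because $|\eta\tilde u_t|\le\nu\omega/2$. Also $\pi_t=0$ if $u_t>0$, and $\pi_t=1$ if $u_t<0$. So the round is of the second kind.

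Lemma B.1(b) now shows that, with probability at least $1-2/T$, throughout stage $j$,
$$\|W_t\|_\infty\le\theta/2+\sqrt{B/\eta}\le\frac{84}\nu\,2^j\sqrt{\ell(\ell+B)}\le\frac D{4\ell}.$$
The last inequality is (2). Since $J+1\le2\ell$, we have $D/(4\ell)\le D/(J+1)-1$. On this event, stage $j$ never ends.

**Step 3: enforce the constraint.** Fix any data sequence. In stage $0$ we have $\omega=1$, so Steps 1 and 2 involve neither a baseline nor a reference, and $b_t=0$. They give $\|W_t\|_\infty\le72\ell/\nu\le D/(J+1)$ throughout that stage, with probability at least $1-\delta$.

Every other stage obeys the bound $D/(J+1)$ by its stopping rule. Adding the $J+1$ stages proves (1).

**Step 4: count the interventions.** Consider a stage $i\ge j$. The conditional expected increase of $\|W_t\|_2^2$ is at most $2u_t(\pi_t-\alpha)+1$. This is at most $1-2\nu\theta_i$ in a forced round, and at most $1+2\theta_i|\pi_t^i-\alpha|$ otherwise.

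The stage begins and ends at stopping times, and $\sum_t\mathbb E|\pi_t^i-\alpha|\le R(\mathcal C^i,P)$. Since $\|W_t\|_2^2\ge0$,
$$\mathbb E\,\#\{\text{forced rounds in stage }i\}\le\frac T{2\nu\theta_i}+\frac{R(\mathcal C^i,P)}\nu.\tag{8}$$
The expected number of coin tosses in the stage is at most $\omega_iT$. The stage therefore contributes at most $(1+1/\nu)R(\mathcal C^i,P)+2\omega_iT$ to the disagreement.

By Step 2, stages below $j$ contribute at most $2$. Summing over $i\ge j$ completes the proof. ∎

### B.2 Proof of Lemma B.1

**Part (a).** Put $f_t=f$, and define backwards $c_i=\langle f_i,\phi_i\rangle$ and $f_{i-1}=f_i-\eta c_i\phi_i$. Then
$$\langle f_i,\widetilde W_i\rangle=\langle f_{i-1},\widetilde W_{i-1}\rangle+c_i\zeta_i,\qquad\|f_{i-1}\|_2^2\le\|f_i\|_2^2-\eta c_i^2.$$
Sum both relations over $i$.

**Part (b).** Put $x=u_t-\tilde u_t$ and $a=v_t+\eta\tilde u_t$. In round $t$, the quantity $\|W_t-\widetilde W_t\|_2^2$ increases by at most $2xa+a^2$.

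In a round of the first kind, $x=(b_t-a)/\eta$, so the increase is at most $(2b_ta-a^2)/\eta\le b_t^2/\eta$. In a round of the second kind, it is at most $a^2-2|a|\le0$. ∎

## Appendix C. Proof of the minimax upper bound

For a set $I$ of rounds, let $\gamma_I=\max_{t,t'\in I}\|F_t-F_{t'}\|_\infty$. A *run* is a set $I$ of consecutive rounds of one block with $|I|\gamma_I^2\le1$.

The variables $U_t=F_t(s_t)$ are i.i.d. uniform. Let $\chi_t$ be the indicator that both of the following hold at round $t$:

- $\|\widehat F_h-\mathbb E\widehat F_h\|_\infty\le3\sqrt{\ell/h}$ for all $1\le h\le n_t$;
- the $n_t$ earlier values $U_i$ of the block cut $[0,1]$ into gaps of length at most $16\ell/(n_t+1)$.

Let $\Delta_t$ be the supremum of $|F_t(q_t)-(1-a)|$ over all levels $a$ and all values of $\tau_t$. Both $\chi_t$ and $\Delta_t$ depend only on earlier scores of the block.

**Lemma C.1.** *Partition the blocks into $N$ runs. Call a block uncut if it is a single run of this partition, and let $N'$ be the number of runs in the other blocks.*

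*(a) We have $\mathbb P(\chi_t=0)\le T^{-2}$. Almost surely, $\sum_{t\in I}\chi_t\Delta_t^2\le800\ell^2$ on every run $I$.*

*(b) In an uncut block $I$, if $\chi_t=1$, then $h_t=n_t$ and $|F_t(q_t)-U_{(k_t)}|\le\gamma_I$. Here $U_{(k)}$ is the $k$-th smallest earlier value of $U$ in the block, with $U_{(0)}=0$ and $U_{(n_t+1)}=1$.*

*(c) At level $\alpha$, the disagreement is at most $\ell\sqrt{800TN}+1$, and the defect is at most*
$$800\ell^2N'+\sum_{I\text{ uncut}}|I|\gamma_I^2.$$

### C.1 Proof of Theorem 2.3

Theorem 2.2 gives the constraint. Put $K=C_0\ell^3$ for a large constant $C_0$. If $K\epsilon_\star>1/2$, the bound $R\le T$ suffices.

Otherwise, choose $j\ge1$ so that $\epsilon=2^{-j}$ lies in $[K\epsilon_\star,2K\epsilon_\star)$. Since $\epsilon_\star\ge T^{-1/2}$, we have $j\le J$.

**Step 1: drift.** There are at most $2T\epsilon^2$ blocks of length $4^j$. Cut each one greedily, from left to right, into maximal intervals $I$ with $\gamma_I\le\epsilon$. These intervals are runs for every $\mathcal C^i$ with $i\ge j$.

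Each cut is caused by two rounds whose CDFs are more than $\epsilon$ apart. One lies in the interval just finished, and the other is the first round of the next interval. The time spans of these pairs share at most endpoints, so there are at most $V\epsilon^{-p}$ cuts. In the same way, $\sum_{I\text{ uncut}}\gamma_I^p\le V$.

The definition of $\epsilon_\star$ gives
$$1\le V\epsilon^{-p}\le K^{-(p+2)}\rho^{-\max\{2,p\}}\,T\epsilon^2,\qquad T/\rho^2\le D^2.$$
If $p\le2$, then $\sum_{I\text{ uncut}}|I|\gamma_I^2\le V\epsilon^{-p}$. If $p>2$, Hölder's inequality bounds this sum by $(V\epsilon^{-p})^{2/p}(2T\epsilon^2)^{1-2/p}$. In both cases, for the blocks of length $4^j$,
$$N\le3T\epsilon^2,\qquad1+N'+\sum_{I\text{ uncut}}|I|\gamma_I^2\le5(\epsilon D/K)^2.\tag{9}$$

**Step 2: smooth dependence.** Every block has $\gamma_I\le\epsilon_1/\rho$ and is a run, so $N'=0$. There are at most $2^r(\rho/\epsilon_1)^p=2^rT\epsilon_1^2$ cells, and hence $N\le CT\epsilon^2$. Since $\epsilon_\star\ge\epsilon_1+1/D$,
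$$1+\sum_I|I|\gamma_I^2\le1+D^2\epsilon_1^2\le(\epsilon D/K)^2.$$

**Step 3: apply stability.** In either class, Lemma C.1(c) gives $R(\mathcal C^i,P)\le C\ell T\epsilon$ for all $i\ge j$. It also shows that $\mathcal C^j$ has defect at most some $B$ with $\ell+B\le C\ell^2(\epsilon D/K)^2$.

Condition (2) holds when $C_0$ is large. Theorem 2.2 then gives $R\le C\ell^2T\epsilon\le C\ell^5T\epsilon_\star$. ∎

### C.2 Proof of Proposition 2.2

The lower bound is (4), whose proof uses only the constant feature.

For the upper bound, we first choose a baseline. For drift, take blocks of length $4^j$, where $2^{-j}\in[\epsilon_0,2\epsilon_0)$. For smooth dependence, take the baseline with $\rho=1$. The counts in Appendix C.1 give $N\le CT\epsilon_0^2$, so the disagreement is at most $C\ell T\epsilon_0$.

Truncate this baseline in a single stage, with $\theta=D-1$ and no coin tosses. Then $|S_t|\le D$ always, and the calculation in (8) bounds the number of forced rounds. ∎

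### C.3 Proof of Lemma C.1

**Step 1: concentration.** Apply Hoeffding's inequality at the $i/h$-quantiles of the continuous CDF $\mathbb E\widehat F_h$. By monotonicity,
$$\|\widehat F_h-\mathbb E\widehat F_h\|_\infty\le2\sqrt{\ell/h}+1/h$$
except with probability $2he^{-8\ell}$.

A given gap exceeds $x\le1$ with probability $(1-x)^{n_t}$, so it is too long with probability at most $e^{-8\ell}$. Hence $\mathbb P(\chi_t=0)\le(2T^2+T)e^{-8\ell}\le T^{-2}$.

**Step 2: error within a run.** Suppose that $\chi_t=1$ and that $h\ge1$ rounds of the run precede $t$. Then $\|\widehat F_{h'}-F_t\|_\infty\le4\sqrt{\ell/h'}$ for all $1\le h'\le h$. It follows that $h_t\ge h$, and that $\|\widehat F_{h_t}-F_t\|_\infty\le12\sqrt{\ell/h}$.

The scores are almost surely distinct, so $\widehat F_{h_t}(q_t)$ is within $2/h_t$ of $1-a$. Thus $\Delta_t\le20\sqrt{\ell/(h+1)}$. This bound is trivial for $h=0$. Summing its square over the run proves (a).

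**Step 3: comparison with uniforms.** In an uncut block, Step 2 gives $h_t=n_t$ when $\chi_t=1$. Each $F_t(s_i)$ is within $\gamma_I$ of $U_i$. The same is then true of their order statistics, which proves (b).

**Step 4: the reference errors.** The disagreement bound in (c) follows from (a) and the Cauchy–Schwarz inequality. For the defect, set
$$e_t'=\begin{cases}\mathbf 1\{U_t>U_{(k)}\}\ \text{ with }k=\lfloor(1-\alpha)(n_t+1)+\tau_t\rfloor,&\text{in uncut blocks},\\ \mathbf 1\{U_t>1-\alpha\},&\text{elsewhere}.\end{cases}$$
For i.i.d. continuous variables, the ranks of successive variables among their predecessors are independent and uniform. Also $\mathbb Ek=(1-\alpha)(n_t+1)$. So the $e_t'$ are i.i.d. $\mathrm{Bern}(\alpha)$.

With probability at least $1-1/T$, every $\chi_t$ equals one. On this event, the two conditional error probabilities differ by at most $\gamma_I$ in an uncut block $I$, by (b). Elsewhere they differ by at most $\Delta_t$. Part (a) completes the proof. ∎

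## Appendix D. Proof for ACI

We prove Theorem 3.1. The constraint follows from Step 3 of Appendix B.1, which uses only stage $0$ and the stopping rule.

Take $K$, $j$ and $\epsilon=2^{-j}$ as in Appendix C.1. We may assume $\epsilon\le\nu/(20\ell)$, since otherwise the bound $T$ suffices.

When analyzing a stage, we condition on the history before it starts. The remaining scores are independent and obey the same variation bound. So Lemma C.1 and (9) apply to blocks counted from that start. Let $\pi_t=\mathbb P(e_t=1\mid\mathcal F_{t-1})$ and $a_t=\alpha_t-\alpha$.

**Step 1: squared error in a stage $i\ge j$.** If the level is not clipped, then $u_t=-a_t/\eta_i$ and $|\pi_t-\alpha_t|\le\Delta_t$. If it is clipped, then $\pi_t=\alpha_t$ and $u_ta_t\le-a_t^2/\eta_i$. In both cases,
$$2u_t(\pi_t-\alpha)\le\frac{2|a_t|\Delta_t-2a_t^2}{\eta_i}\le\frac{\Delta_t^2-a_t^2}{\eta_i}.$$
Summing the expected increments of $\|W_t\|_2^2$ over the stage gives $\mathbb E\sum a_t^2\le\eta_iT+\mathbb E\sum\Delta_t^2$. By Lemma C.1(a) and (9), the squared error of the stage is at most
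$$2\,\mathbb E\sum(a_t^2+\Delta_t^2)\le C\ell^2T\epsilon^2.$$
Together, the stages $i\ge j$ contribute at most $C\ell^3T\epsilon^2\le C\ell^9T\epsilon_\star^2$.

It remains to show that stage $j$ ends with probability at most $2/T$. For this purpose, let it run until round $T$ without stopping, and write $\eta=\eta_j$.

**Step 2: bias in an uncut block.** Condition on the history before an uncut block $I$. Within $I$, run a copy of the algorithm from the same running sum and with the same $\tau_t$. The copy uses the scores $U_t$ and always takes $h_t=n_t$. Denote its levels, rank indices and errors by $\alpha_t'$, $k_t'$ and $e_t'$.

The level $\alpha_t'$ depends only on earlier ranks and earlier values of $\tau$. The rank of $U_t$ is uniform and independent of these, so $\mathbb E(e_t'-\alpha_t')=0$.

Put $\lambda=\max_{t\in I}\mathbb P(e_t\ne e_t')$. Each disagreement changes the difference of the two running sums by a vector of norm at most one. Hence
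$$\mathbb E|\alpha_t-\alpha_t'|\le\eta\,4^j\lambda\le\frac\lambda{576\,\ell}.$$
Averaged over $\tau_t$, the value of $|k_t-k_t'|$ is $(n_t+1)|\alpha_t-\alpha_t'|$ when $h_t=n_t$. So on $\{\chi_t=1\}$, Lemma C.1(b) and the bound on the gaps give
$$\mathbb P(e_t\ne e_t'\mid\mathcal F_{t-1})=\mathbb E\big[\,|F_t(q_t)-U_{(k_t')}|\ \big|\ \mathcal F_{t-1}\big]\le\gamma_I+16\ell\,|\alpha_t-\alpha_t'|.$$
Taking expectations yields $\lambda\le\gamma_I+\lambda/36+T^{-2}$. Consequently,
$$\big|\mathbb E[\chi_t(\pi_t-\alpha_t)]\big|\le|\mathbb E(e_t-\alpha_t)|+T^{-2}\le2\lambda+T^{-2}\le4(\gamma_I+T^{-2}).\tag{10}$$

**Step 3: separate bias from noise.** Put $g_t=\chi_t(\pi_t-\alpha_t)$. In an uncut block, let $b_t$ be the conditional mean of $g_t$ given the history before the block. Elsewhere, let $b_t=g_t$. By Lemma C.1(a), (9) and (10),
$$1+\sum_tb_t^2\le C\ell^2(\epsilon D/K)^2.\tag{11}$$
Define $\zeta_t=(e_t-\pi_t)+(g_t-b_t)$ and $v_t=b_t+a_t$. With probability at least $1-1/T$, every $\chi_t$ equals one, and then $e_t-\alpha=\zeta_t+v_t$.

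For deterministic weights $c_t$, the sums $\sum_{t\in I}c_t(g_t-b_t)$ over successive blocks $I$ are martingale differences. They vanish on blocks that are cut. On an uncut block, Lemma C.1(a) and Cauchy–Schwarz place the sum in an interval of length $57\ell(\sum_{t\in I}c_t^2)^{1/2}$.

Apply Azuma–Hoeffding to these block sums, and separately to $c_t(e_t-\pi_t)$. Lemma B.1(a) and a union bound give, with probability at least $1-1/T$,
$$\max\{|\tilde u_t|,\|\widetilde W_t\|_\infty\}\le116\,\ell^{3/2}\eta^{-1/2}\qquad\text{for all }t.\tag{12}$$
In particular, $|\eta\tilde u_t|\le10\nu\ell\epsilon\le\nu/2$.

**Step 4: bound the running sum.** Work on the two events from Step 3. A round without clipping is of the first kind in Lemma B.1(b).

Suppose that the level is clipped at $0$, so that $\eta u_t>\alpha$. Then $u_t-\tilde u_t\ge\nu/(2\eta)\ge1$. In a cut block we have $b_t=0$, and in an uncut block (10) gives $|b_t|\le8\epsilon\le\nu/2$. Hence
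$$v_t+\eta\tilde u_t=b_t-\alpha+\eta\tilde u_t\in[-2,0],$$
and the round is of the second kind. Clipping at $1$ is symmetric.

Lemma B.1(b), (11) and (12) now give
$$\|W_t\|_\infty\le C\,\eta^{-1/2}\ell^{3/2}\,\frac{\epsilon D}K\le\frac{C\ell^2D}K\le\frac D{4\ell}$$
when $C_0$ is large. Thus stage $j$ ends with probability at most $2/T$, and the later stages contribute at most $2$ to the expected squared error. ∎
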